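# Busy Time Minimization on Random Instances: Sharp Asymptotics for Unit Sizes and a Classification for Finitely Many Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

In the busy time minimization problem (BTMP), jobs with fixed time windows are assigned to identical servers so that the total power-on time is as small as possible. We study random instances in which jobs start according to a Poisson process of rate one on a horizon $T\ge\lambda^3$ and have independent durations of mean $\lambda\to\infty$. The rescaled duration law is fixed, with finite variance and a bounded, continuous, positive density. For unit-size jobs and any fixed capacity $g\ge2$, we prove that the expected optimal busy time per unit of time is
$$\frac{\lambda}{g}+(1+o(1))\,\frac{g-1}{\pi g^2}\cdot\frac{\ln\lambda}{\ln\ln\lambda}.$$
The LP relaxation of the combinatorial arcflow model has the same expansion, whereas the static bound behind the usual clique cuts is $\lambda/g+O(1)$. In expectation, the arcflow relaxation therefore closes all but a vanishing fraction of the gap left by the static bound. For any fixed distribution on finitely many job sizes, we show that the excess over the fluid bound is $\Theta(\sqrt\lambda)$, $\Theta(\ln\lambda/\ln\ln\lambda)$, or $O(1)$, and that the dual of a bin packing LP decides which case occurs.

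*Keywords:* Cutting and Packing, Busy Time Minimization, Temporal Bin Packing, Flow Formulation, Average-Case Analysis

## 1. Introduction

An instance of the *busy time minimization problem (BTMP)* consists of

- a finite set $I$ of *jobs*, each with a size and a time window $[s_i,e_i)$, and
- an unlimited supply of identical *servers* of capacity $C$.

Every job has to stay on one server throughout its window. We look for a feasible assignment minimizing the total time during which the servers are nonempty. In the *unit-size case*, all sizes equal one and $C=g$ is an integer.

The problem is $\mathcal{NP}$-hard already for $g=2$, see [16]. For unit sizes, 2-approximations follow from [1, 7], see also [3], and an approximation scheme for fixed $g$ was recently given in [4]. Exact approaches were developed by Muir, Marshall and Toriello [13], who also showed that the *static bound* can be weak. This bound solves a separate bin packing problem at every instant. Martinovic and Strasdat [11] adapted the *combinatorial arcflow (CAF)* model of [12] to the BTMP and obtained very small optimality gaps. Their unit-size benchmarks have, on average, one job start per unit of time and geometric durations of mean $\lambda$.

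Worst-case theory says little about such instances. For large $\lambda$, the optimal value and all the usual lower bounds have the same leading term, so their differences are of lower order. Moreover, for $g=2$ the set-partitioning relaxation underlying CAF has a worst-case integrality gap between $4/3$ and $3/2$, see [4]. We therefore ask: *how much capacity does an optimal schedule waste on a random instance, and how much of this waste does the arcflow relaxation detect?*

The closest results concern online dispatching in large service systems. They compare the number of busy servers with a *fluid bound*, which packs the average workload fractionally. Stolyar and Zhong [15] obtain a deviation $O(\lambda^{1/2+\varepsilon})$, and Hong, Xie and Wang [6] obtain $O(\sqrt\lambda)$. For the offline problem, we know of no better published upper bound, and of no growing lower bound in the unit-size case.

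Our first main result (Theorem 2) answers both questions for unit sizes and fixed $g$, in a continuous-time version of the benchmark model with a long horizon and a regular duration law. The optimal waste is asymptotic to $\frac{g-1}{\pi g^2}\ln\lambda/\ln\ln\lambda$ servers, and the arcflow relaxation detects all of it to first order. Our second result (Theorem 3) gives the order of the waste for every distribution on finitely many sizes. It is a temporal counterpart of the classification of Courcoubetis and Weber [5] for ordinary bin packing, with a new logarithmic regime.

The constant arises from two opposing effects. Switching off a full server without much waste requires $g-1$ coincidences among ending times, each of probability roughly $1/\lambda$. Whenever a job is replaced by a successor, only about $\ln\lambda$ successors are affordable. Hence a typical server must process $(g-1)\ln\lambda/\ln\ln\lambda$ jobs before it is switched off. On the other hand, the workload moves like a random walk. This forces the product of the waste and the switch-off rate to be at least $1/(\pi g^2)$.

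After stating the results in Sect. 2, we make this reasoning rigorous in Sect. 3. In Sect. 4, we show that the limiting switch-off rate can be approached at essentially prescribed times. This requires routing almost all jobs along disjoint paths of almost minimum length in a sparse random network. Sect. 5 completes the proofs.

## 2. Preliminaries

### 2.1. Theoretical Foundations

Every job has a *type* $a$ from a finite set $A$ and the corresponding size $c_a\in(0,C]$. A *pattern* is a nonzero vector $P\in\mathbb Z_+^A$ with $\sum_a c_aP_a\le C$. We write $\mathcal P$ for the set of patterns and $|P|:=\sum_aP_a$. The vector $N(t)\in\mathbb Z_+^A$ counts the jobs active at time $t$.

A set $J\subseteq I$ is *feasible* if it fits on one server, and $\operatorname{span}(J)$ is the length of the union of its windows. With one variable per feasible set, we obtain the

**Set-Partitioning Relaxation of the BTMP**
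$$z_{LP}=\min\Big\{\sum_J\operatorname{span}(J)\,\xi_J\ :\ \sum_{J\ni i}\xi_J=1\ \ (i\in I),\ \ \xi\ge0\Big\}.$$

Requiring integrality gives the optimal busy time $z_{OPT}$. The static bound is $z_{stat}:=\int BP(N(t))\,dt\le z_{OPT}$, where $BP$ denotes the optimal value of ordinary bin packing. It expresses the clique cuts of [11], imposed at every instant.

**Remark 1.** *Let $z_{CAF}$ be the LP value of the CAF model, with or without valid cuts. Every source–sink path of the CAF network describes a feasible set, and its arc costs add up to the span of that set, see [11, Sect. 4.2]. Decomposing a fractional flow into paths gives*
$$z_{LP}\le z_{CAF}\le z_{OPT}.$$
*We need no other property of CAF.*

### 2.2. Random Instances and Main Results

We fix the sizes, the capacity, and a probability vector $p>0$ on $A$. We also fix a probability density $f$ on $(0,\infty)$ that is bounded, continuous and positive, with mean one and finite variance. Exponential and lognormal laws are examples.

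**Definition 1.** *In the random instance with parameters $(\lambda,T)$, the starting times form a Poisson process of rate one on $[0,T]$. Independently, each job receives a type with law $p$ and a duration with density $\lambda^{-1}f(\cdot/\lambda)$.*

All asymptotic statements refer to $\lambda\to\infty$ and are uniform in $T\ge\lambda^3$. We abbreviate
$$L:=\ln\lambda,\qquad k:=\frac{\ln\lambda}{\ln\ln\lambda}.$$
The fluid bound is $\zeta\lambda T$, where
$$\zeta:=\min\Big\{\sum_Px_P:\sum_Px_PP=p,\ x\ge0\Big\}=\max\big\{y\cdot p:\ y\cdot P\le1\ \ (P\in\mathcal P)\big\}.\tag{1}$$
Every optimal $y$ lies in $[0,1]^A$, because unit vectors are patterns and negative entries could be replaced by zero. We call $y_a$ the *price* of a job of type $a$. A server never carries a total price above one. Thus all four values introduced above are at least $\int y\cdot N(t)\,dt$, which has expectation $\zeta\lambda T$.

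**Definition 2.** *For $\bullet\in\{stat,LP,CAF,OPT\}$, the excess of $z_\bullet$ is $\Delta_\bullet:=\mathbb E z_\bullet/T-\zeta\lambda\ge0$.*

In the unit-size case, $\zeta=y=1/g$.

**Theorem 2.** *Consider the random instances of Definition 1 with unit sizes, fixed $g\ge2$, and $T\ge\lambda^3$. Then $\Delta_{stat}=O(1)$, whereas each of $\Delta_{LP}$, $\Delta_{CAF}$ and $\Delta_{OPT}$ equals*
$$(1+o(1))\,\frac{g-1}{\pi g^2}\,k.$$
*In particular, $\mathbb E(z_{OPT}-z_{CAF})=o\big(\mathbb E(z_{OPT}-z_{stat})\big)$.*

**Theorem 3.** *Consider the random instances of Definition 1 with arbitrary fixed sizes and $T\ge\lambda^3$.*

*(a) If (1) has several optimal solutions $y$, then all four excesses are $\Theta(\sqrt\lambda)$.*

*(b) If $y$ is unique and integral, then all four excesses are $O(1)$.*

*(c) If $y$ is unique and not integral, then $\Delta_{stat}=O(1)$, whereas $\Delta_{LP}$, $\Delta_{CAF}$ and $\Delta_{OPT}$ are $\Theta(k)$.*

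Cases (a) and (b) follow from classical arguments, and the substance of the theorem is (c). Case (a) requires $p$ to lie on one of finitely many hyperplanes.

**Example 1.** *Let $C=5$, and let the sizes $3$ and $2$ have probabilities $p_1$ and $1-p_1$. For $p_1>1/2$, the unique dual solution is $(1,0)$, which is case (b). For $p_1<1/2$, it is $(1/2,1/2)$, which is case (c). For $p_1=1/2$, both are optimal, which is case (a).*

### 2.3. Probabilistic Tools

An event holds *with high probability (w.h.p.)* if it fails with probability $\lambda^{-\omega(1)}$. Such estimates will be uniform, so that polynomially many of them can be combined. We use Chernoff bounds, the estimate $\mathbb P(\mathrm{Poisson}(\mu)\ge z)\le(e\mu/z)^z$, and the marking, mapping and Mecke formulas for Poisson processes, see [8]. The following inequality is standard.

**Lemma 4.** *Let $\widetilde X(u,t]$ be the centered number of points in $(u,t]$ of a Poisson process of rate at most $\mu$. For $0<\alpha\le\mu$,*
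$$\mathbb E\sup_{u\le t}\big(|\widetilde X(u,t]|-\alpha(t-u)\big)\le2\mu/\alpha.$$

*Proof.* Put $\vartheta=\alpha/\mu\le1$. Since $e^{\pm\vartheta}-1\mp\vartheta\le\vartheta^2$, the processes $\exp(\pm\vartheta\widetilde X(u,t]-\vartheta\alpha(t-u))$ are supermartingales in $t-u$. Hence each of the two one-sided suprema exceeds $z$ with probability at most $e^{-\vartheta z}$. Integrating over $z$ gives the claim. □

## 3. A Lower Bound for the LP Relaxation

### 3.1. Decomposition into Runs

Let $y$ be a nonintegral optimal solution of (1). We call a type or a job *fractional* if its price lies in $(0,1)$, and put
$$\mu_2:=\sum_{a\text{ fractional}}p_ay_a^2,\qquad\kappa:=\min\{1-y\cdot P:\ P\in\mathcal P,\ y\cdot P<1\}>0.$$
Fix an integer $b\ge1$ such that every pattern of price one consisting of fractional types has at least $b+1$ jobs. The choice $b=1$ is always possible. For unit sizes, we take $b=g-1$.

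A *run* is a feasible set of fractional jobs whose windows have a connected union. It is *full* at time $t$ if its active jobs have total price one. Its *waste* is the integral, over that union, of one minus the price of its active jobs. A run that is not full incurs waste at rate at least $\kappa$.

Take an optimal solution $\xi$ of the set-partitioning relaxation. In every set $J$, keep only the fractional jobs and split them into maximal runs, each inheriting the weight $\xi_J$. Merge identical runs. Every fractional job is covered with total weight one, so each run has weight at most one.

Let $M$ be the total weight of all runs, $S(t)$ the weight of those in progress at time $t$, and $Y(t)\le S(t)$ the total price of the active fractional jobs. Define
$$W:=\frac1T\,\mathbb E\int(S(t)-Y(t))\,dt,\qquad\rho:=\frac{\mathbb EM}{T}.$$
The integral is the weighted waste of all runs. A server carrying a fractional job cannot simultaneously carry a job of price one. Consequently, $\Delta_{LP}\ge W$.

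### 3.2. Two Opposing Estimates

We first show that small waste requires many runs.

**Lemma 5.** *If $w\to\infty$ and $w\le L^3$, then $W+w\rho\ge(2-o(1))\sqrt{\mu_2w/\pi}$.*

*Proof.* Let $M(t,t+w]$ be the weight of the runs starting in $(t,t+w]$. For $t'\in[t,t+w]$ we have $Y(t')\le S(t')\le S(t)+M(t,t+w]$. Hence
$$S(t)-Y(t)+M(t,t+w]\ \ge\ \max_{t\le t'\le t+w}Y(t')-Y(t).\tag{2}$$

Let $\lambda^2\le t\le T-w$. In $(t,t+w]$, jobs of type $a$ start at rate $p_a$. The ends of those started before $t$ form an independent Poisson process of intensity $p_a(1-O(w/\lambda))$. The probability that some job both starts and ends in this interval is $O(w^2/\lambda)$.

Thus, up to total variation distance $o(1)$, the increments of $Y$ are those of a symmetric compound Poisson process with variance $2\mu_2$ per unit of time. By Donsker's theorem, the right-hand side of (2), divided by $\sqrt{2\mu_2w}$, converges in law to the maximum of a standard Brownian motion on $[0,1]$. That maximum has mean $\sqrt{2/\pi}$. By Fatou's lemma, the right-hand side of (2) has expectation at least $(2-o(1))\sqrt{\mu_2w/\pi}$.

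Now integrate over $t$ and use $\int M(t,t+w]\,dt\le wM$. □

The next lemma shows that the instance does not contain many cheap runs.

**Lemma 6.** *We have $\rho\le\dfrac{1+o(1)}{bk}+\dfrac W{L^2}$.*

*Proof.* Fix $\varepsilon\in(0,1)$. The runs with more than $(1-\varepsilon)bk$ jobs have expected weight at most $T/((1-\varepsilon)bk)$. Those with waste above $L^2$ have expected weight at most $WT/L^2$. Since weights are at most one, it suffices to show that the expected number of all other runs *contained in the instance* is $o(T/k)$.

Consider a run with $m\le(1-\varepsilon)bk$ jobs and waste at most $L^2$. Its $2m$ endpoints are almost surely distinct. We describe it by its first starting time, the gaps $z_1,\dots,z_{2m-1}$ between consecutive endpoints, and a word recording, for each endpoint, which type starts or which active job ends. There are at most $c^m$ words, where $c:=(|A|+\max_P|P|)^2$.

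Fix a word, and let $j$ be the number of gaps during which the run is full. A full gap begins with a job start, which cannot be one of the first $b$ starts. Therefore
$$m-j\ge\min\{m,b\}.$$
Moreover, each full gap ends with the end of some job, which we assign to this gap.

By the Mecke formula, the expected number of runs with this word is at most the integral of the product of the $m$ duration densities over the region where the waste is at most $L^2$. We bound the indicator of that region by
$$\exp\Big(k-\frac{\kappa k}{L^2}\sum_{i\text{ not full}}z_i\Big),$$
and the densities of the $m-j$ unassigned jobs by $\|f\|_\infty/\lambda$.

Integrate over the full gaps from the last to the first. At each stage, the current gap occurs in only one remaining density, namely that of its assigned job. It therefore contributes at most one. Each of the other $2m-1-j$ gaps contributes $B:=L^2/(\kappa k)=L^{1+o(1)}$, and the first starting time contributes $T$. Summing over the words gives at most
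$$T\,e^k\,(cB)^m\Big(\frac{\|f\|_\infty B}{\lambda}\Big)^{\min\{m,b\}}.$$
Since $L^k=\lambda$, this is at most $T\lambda^{-\varepsilon b+o(1)}$ for $m\ge b$, and at most $T\lambda^{-1+o(1)}$ for $m<b$. The sum over $m$ is $o(T/k)$. Finally, let $\varepsilon\to0$. □

**Theorem 7.** *If (1) has a nonintegral optimal solution $y$, then $\Delta_{LP}\ge(1-o(1))\,b\mu_2k/\pi$.*

*Proof.* Choose $w=\mu_2b^2k^2/\pi$. As $w=o(L^2)$, the two lemmas give
$$(1+o(1))W+(1+o(1))\frac{b\mu_2k}{\pi}\ge(2-o(1))\frac{b\mu_2k}{\pi}.$$
The claim follows from $\Delta_{LP}\ge W$. □

## 4. Schedules with Prescribed Switch-Off Times

### 4.1. Introduction and General Idea

Throughout this section, the optimal solution $y$ of (1) is unique. Let $\mathcal P^*$ be the set of patterns with $y\cdot P=1$.

**Lemma 8.** *There are linear forms $\varphi_P$ on $\mathbb R^A$, $P\in\mathcal P^*$, such that $x_P:=\varphi_P(p)>0$ and*
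$$\sum_P\varphi_P(N)\,P=N,\qquad\sum_P\varphi_P(N)=y\cdot N\qquad(N\in\mathbb R^A).$$

*Proof.* Strict complementarity gives an optimal $x$ in (1) with support $\mathcal P^*$. These patterns span $\mathbb R^A$. Otherwise, a small perturbation of $y$ orthogonal to all of them would be another optimal solution. Hence the map $x'\mapsto\sum_Px'_PP$ has a linear right inverse $\varphi$ with $\varphi(p)=x$. Multiplying the first identity by $y$ gives the second. □

For upper bounds, we may assume $\lambda^3\le T\le2\lambda^3$, since a longer instance can be split by starting times. We also extend the starting times to all of $\mathbb R$ by fictitious jobs, which are deleted from the final schedule. From now on, $N(t)$ includes these jobs. Its entries are independent Poisson variables with means $\lambda p_a$. The starts of type $a$ form a Poisson process of rate $p_a$, and so do the ends. Since $f$ has finite variance, the real jobs cause an expected busy time of only $O(\lambda^2)=o(T)$ after time $T$.

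Our schedules follow a *basic scheme*. Every server is opened with a pattern $P\in\mathcal P^*$ and has $P_a$ *slots* of type $a$. It is *regular* at first. A regular server with no empty slot may be *withdrawn*. At that moment, a sequence of future jobs is reserved for each of its slots. The server accepts no other jobs and is *closed* at a deadline by which all these jobs have ended.

Let $S_P(t)$ count the open servers with pattern $P$. Let $Z(t)\in\mathbb Z_+^A$ count the empty slots on open withdrawn servers. At time $0$ and at every later event, we open just enough regular servers to ensure
$$S_P(t)\ge\varphi_P(N(t)+Z(t)),\qquad P\in\mathcal P^*.\tag{3}$$
By Lemma 8, this implies $\sum_PS_P(t)P\ge N(t)+Z(t)$. Hence every unreserved job finds a slot of its type on a regular server, and we place it there.

Let $Q'_P(u,t]$ be the number of servers with pattern $P$ closed in $(u,t]$. If $\varphi_P(N(0))>0$, which holds w.h.p., then considering the last opening up to time $t$ gives
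$$S_P(t)\le1+\sup_{0\le u\le t}\big[\varphi_P(N(u)+Z(u))-Q'_P(u,t]\big].\tag{4}$$
It remains to close servers at the right moments while keeping $Z$ small.

### 4.2. A Network of Jobs

Fix $\eta\in(0,1/20)$ and define the constants
$$\gamma:=\frac{\eta^2}{28},\qquad D:=\Big\lceil\frac1{\gamma\eta}\Big\rceil,\qquad\beta:=\frac\eta{4D},\qquad\beta':=\Big(\frac{\gamma\beta}e\Big)^2.$$
For $\theta>0$ and $r\ge3$, put $q_r:=\theta\min\{f(z):(r-2)\theta\le z\le(r+2)\theta\}>0$. By continuity of $f$, we can choose $\theta$ small and then an integer $R$ large such that
$$1-\eta\le\sum_{r=3}^Rq_r\le1,\qquad\sum_{r=3}^Rr\theta q_r\le1.\tag{5}$$
The upper bounds hold automatically, by comparison with $\int f=\int zf(z)\,dz=1$. We enlarge $R$ so that, at any given time, the expected number of active jobs with remaining duration at least $(R-2)\theta\lambda$ is at most $\frac12\eta\lambda\min_Px_P$. Implicit constants in this section may depend on $\eta$.

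**Cells and eras.** Divide time into *cells* of length
$$h:=L/(\ln L)^2.$$
Note that $h=o(k)$ and $h=L^{1-o(1)}$. Group the cells into consecutive *eras* of $n:=\lceil\theta\lambda/h\rceil$ cells, with era $0$ beginning at time $0$.

**Arcs.** Number the slots of each $P\in\mathcal P^*$ by $\sigma=1,\dots,|P|$. Assign each job of type $a$ independently to a *stream* $(P,\sigma)$, choosing each slot of type $a$ with probability $x_P/p_a$. The streams are independent, and stream $(P,\sigma)$ has rate $x_P$. The following construction is performed in each stream separately.

Let $v$ and $v'$ be cells of eras $i$ and $i+r$, where $3\le r\le R$. Consider the jobs that start in the cell *following* $v$ and end in $v'$. For large $\lambda$, their intensity in the $(s,e)$-plane is at least $x_Pq_r/(nh)$. We thin them to exactly this intensity and regard the retained jobs as *arcs* from $v$ to $v'$ of *class* $r$. Their number is Poisson with mean $x_Pq_rh/n$. The jobs on a directed path can be processed consecutively in one slot.

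Each arc independently becomes an *entry arc* or an *exit arc* with probability $\eta$ each, and a *link* otherwise.

**Lines.** For every class $r$ and every $o\in\{0,\dots,rD-1\}$, we form a *line* whose layer $V_j$, $j\in\mathbb Z$, is the set of cells of era $o+rj$. The step from $V_j$ to $V_{j+1}$ is *wide* if $D$ divides $j$, and *narrow* otherwise.

A pair of eras $(i,i+r)$ is a step of exactly $D$ lines of class $r$, and it is wide in exactly one of them. We distribute its links randomly among these lines. The probabilities are chosen so that each pair of cells has $\mathrm{Poisson}(d_j/n)$ links in step $j$ of a line, where $d_j=d$ for narrow steps, $d_j=d/\gamma$ for wide steps, and
$$d=d_{P,r}:=\frac{(1-2\eta)x_Pq_rh}{D-1+1/\gamma}\ge\frac{(1-3\eta)x_Pq_rh}{D}.\tag{6}$$
For sets $U\subseteq V_j$ and $U'\subseteq V_{j+1}$, let $e(U,U')$ be the number of links of the line from $U$ to $U'$.

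**Lemma 9.** *W.h.p., the following hold throughout $[0,2T]$.*

*(i) We have $\|N(t)-\lambda p\|_1\le\lambda^{2/3}$. At the beginning of each era $i$, at most $\eta\lambda\min_Px_P$ active jobs end after era $i+R-3$.*

*(ii) At most $L$ jobs end in any cell. At most $h|U|+nh^{2/3}$ jobs end in any set $U$ of cells of one era.*

*(iii) In every step of every line, $\big|e(U,U')-d_j|U||U'|/n\big|\le nh^{2/3}$ for all $U,U'$.*

*(iv) In every step of every line, $e(U,U')<\beta d|U|$ whenever $U\ne\emptyset$ and $|U'|\le\min\{|U|d/\ln d,\ \beta'n\}$.*

*Proof.* A given cell contains more than $L$ starts or more than $L$ ends with probability at most $2(eh/L)^L=\lambda^{-\omega(1)}$. Together with Chernoff bounds at the cell boundaries, this proves (i) and the first part of (ii).

A Poisson variable of mean $O(nh)$ deviates from its mean by $nh^{2/3}$ with probability $\exp(-\Omega(nh^{1/3}))$. A union bound over at most $4^n$ choices of sets gives the rest of (ii) and (iii).

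For (iv), fix $s=|U|\ge1$. It suffices to consider $|U'|=s':=\lfloor\min\{sd/\ln d,\beta'n\}\rfloor$. Put $z:=n/s'\ge1/\beta'$. The mean of $e(U,U')$ is at most $ds/(\gamma z)$, so a fixed pair violates (iv) with probability at most
$$\big(e/(\gamma\beta z)\big)^{\beta ds}\le z^{-\beta ds/2}.$$
Since $n/s\le zd$, the number of pairs is at most $(ezd)^s(ez)^{sd/\ln d}\le z^{\beta ds/4}$. The resulting bound $z^{-\beta ds/4}$ is at most $n^{-\beta d/8}$ for $s\le n^{1/3}$, because then $z\ge\sqrt n$. For larger $s$, it is at most $\exp(-n^{1/3})$. □

### 4.3. The Algorithm

A *request* for $P$ is attached to a cell and asks that a server with pattern $P$ be closed at the end of that cell. Let $Q_P(u,t]$ count the requests with deadline in $(u,t]$. Let $\ell_P$ be the smallest multiple of $D$ with
$$\ell_P\ge\big(1-1/|P|+\eta\big)k.$$

**Definition 3.** *A random set of cells is rare if, for some $\varepsilon_\lambda=L^{-\omega(1)}$, any $m$ cells meeting a common interval of length $2L^4$ all belong to it with probability at most $\varepsilon_\lambda^m$. A system of requests is admissible if it is determined by the links and, for every $P\in\mathcal P^*$,*

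- *w.h.p., each cell in $[0,2T]$ has at most $L$ requests and each era has at most $(1-5\eta)x_Pnh/\ell_P$ requests,*
- *the cells with more than $h^{3/4}$ requests form a rare set.*

Give every exit arc of class $3$ an independent uniform index in $\{1,\dots,\lfloor h^{3/4}\rfloor\}$. The $j$-th request for $P$ in cell $v$ *owns* the exit arcs of the streams $(P,\sigma)$ with head $v$ and index $j$. Finally, put
$$m_{P,r}:=\big\lfloor(1-4\eta)x_Pq_rnh/\ell_P\big\rfloor,\qquad K:=\lceil nh^{1/4}\rceil.$$

---

**Algorithm 1** Scheduling with Switch-Off Requests

**Input:** an instance, its network, and admissible requests.

1. Keep the first $\lfloor h^{3/4}\rfloor$ requests for each pattern in each cell. Assign a class to every kept request, so that each era has at most $m_{P,r}$ requests for $P$ of class $r$. Such a request in era $j$ is *due* at the beginning of era $j-3-r\ell_P-R$. Ignore it if this era is negative or its deadline exceeds $T$.
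2. Run the basic scheme on $[0,T]$. At the beginning of each era $i$, do the following for every $P\in\mathcal P^*$.
   - **(a)** Greedily select $K$ *candidates*. These are regular servers with pattern $P$ and no empty slot, all of whose jobs end in eras $i,\dots,i+R-3$. Each slot $\sigma$ of a candidate receives its own entry arc of stream $(P,\sigma)$, leading from the cell in which its current job ends to era $i+R$. The heads of these arcs are not inspected during the selection.
   - **(b)** Treat the due requests one by one. For a request of class $r$, use in each stream $(P,\sigma)$ the line of class $r$ that has a wide step leaving era $i+R$. Search for a candidate, not yet withdrawn, such that each of its entry arcs can be continued by $\ell_P$ unreserved links of that line and an exit arc of the same stream owned by the request. If one exists, withdraw it, reserve the jobs on these paths, and give it the deadline of the request. Otherwise, the request *fails*.
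3. If Step 1 or Step 2(a) cannot be carried out, put every job on its own server instead.

**Output:** a feasible schedule.

---

The slots use disjoint streams, so Step 2(b) amounts to separate reachability computations. By (5), Step 1 is possible w.h.p.

We record three consequences of the construction. First, each step of a line is used by the requests of at most $\ell_P/D$ eras. By (6), the number of its reserved links is at most
$$m_{P,r}\,\ell_P/D\le(1-\eta)dn.\tag{7}$$
Second, by (5), the number of open withdrawn servers with pattern $P$ never exceeds
$$\sum_rm_{P,r}(r\ell_P+R+4)\le(1-4\eta+o(1))x_P\lambda.\tag{8}$$
Third, an empty slot of a withdrawn server was vacated in the current or the previous cell. Thus
$$\|Z(t)\|_1\le\text{the number of job ends in the cell of $t$ and the previous cell.}\tag{9}$$

### 4.4. Theoretical Results

We expose the randomness in the order in which it is used. The links, and hence the requests, are known from the outset. Other jobs are exposed when they start, with two exceptions:

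- The entry arcs with heads in era $i+R$ are exposed at the beginning of era $i$. Their number at each tail is exposed before Step 2(a), and their heads afterwards.
- The exit arcs owned by a request are exposed when it is treated.

In both cases, the jobs have not yet started, so they are independent of all earlier decisions.

In the next three lemmas, we fix $P$ and write $g=|P|$, $\ell=\ell_P$, and $\ell':=\lceil(1-1/g)k\rceil$. We number the layers of the lines used in Step 2(b) so that $V_0$ is era $i+R$. The *position* of a candidate is the tuple in $V_0^g$ formed by the heads of its entry arcs. The candidate *reaches* a tuple in $V_j^g$ if, for every $\sigma$, there is a path between the $\sigma$-th coordinates in the line of stream $(P,\sigma)$.

**Lemma 10.** *W.h.p., Step 2(a) is always possible, and the candidates have the following properties.*

*(i) For all $G^1,\dots,G^g\subseteq V_0$ of size at least $n/2$, at least $2^{-g-1}K$ candidates have their position in $G^1\times\dots\times G^g$.*

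*(ii) For every class, each tuple in $V_{\ell'}^g$ is reached by at most $L^{2g+1}$ candidates.*

*Proof.* Assume the conclusions of Lemma 9. By (9), $\|Z\|_1\le2L$. Hence (3) and (4) give $S_P(t)=\lambda x_P+o(\lambda)$ for all patterns, and only $o(\lambda)$ slots are empty. By (8) and Lemma 9(i), at least $2\eta x_P\lambda$ regular servers with pattern $P$ have no empty slot and have all their jobs ending in eras $i,\dots,i+R-3$.

For each slot, a cell of these eras has a Poisson number of suitable entry arcs, with mean $\Theta(h)$. These numbers are independent. Thus, w.h.p., at most $n/h$ cells have fewer than $\sqrt h$ suitable arcs for some slot. While fewer than $K$ candidates have been selected, at most $gK/\sqrt h=o(n)$ further cells can have run out of arcs. By Lemma 9(ii), only $o(\lambda)$ jobs end in all these cells. Since $K=o(\lambda)$, the selection can continue until $K$ candidates are found.

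The positions are independent and uniform in $V_0^g$. A fixed product violates (i) with probability $e^{-\Omega(K)}$. There are at most $2^{gn}$ products and $K/n\to\infty$, which proves (i).

If at most $L$ links enter any cell, then at most $L^{\ell'}\le L\lambda^{1-1/g}$ cells of $V_0$ have a path to a given cell of $V_{\ell'}$. Given the links, the number of candidates reaching a fixed tuple is therefore binomial with mean at most
$$K\big(L\lambda^{1-1/g}/n\big)^g\le L^{2g}.$$
A Chernoff bound proves (ii). □

By (7), almost all links of a narrow step may already be reserved. The next lemma shows that the remaining links still expand, however the earlier paths were chosen. Greedy routing and the layerwise removal of deficient vertices are familiar tools for expanders, see [2, 9]. Here, the wide steps allow us to use them at almost full utilization.

**Lemma 11.** *Assume Lemma 9(iii) and (iv). Whenever a request is treated, each of its lines contains sets $G_j\subseteq V_j$, $0\le j\le\ell$, with $|G_0|\ge n/2$ and the following property. For $j<\ell$, the unreserved links leaving a nonempty set $U\subseteq G_j$ have at least $\min\{|U|d/\ln d,\ \beta'n\}$ distinct heads in $G_{j+1}$.*

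*Proof.* Put $G_\ell:=V_\ell$. Going backwards, let $G_j$ consist of the cells with at least $\beta d$ unreserved links into $G_{j+1}$. The expansion property follows from Lemma 9(iv).

Write $H_j:=V_j\setminus G_j$. We show by backward induction that $|H_j|\le\eta n/4$ whenever $D$ divides $j$. This is true for $j=\ell$. Assume it for $j+D$, and let $\operatorname{in}(\cdot)$ and $\operatorname{out}(\cdot)$ count the unreserved links entering and leaving a set. The step into $V_{j+D}$ is narrow, so Lemma 9(iii) gives
$$\operatorname{in}(H_{j+D})\le(\eta/4+o(1))dn.$$
For $j<i<j+D$, the definition of $G_i$ implies
$$\operatorname{out}(H_i)\le\operatorname{in}(H_{i+1})+\beta dn.$$

For $j+1<i<j+D$, both steps adjacent to $V_i$ are narrow. The total numbers of links entering and leaving $H_i$ therefore differ by $o(dn)$. Reserved paths begin and end only in layers whose index is divisible by $D$, so equally many reserved links enter and leave $H_i$. Hence $\operatorname{in}(H_i)\le\operatorname{out}(H_i)+o(dn)$. Combining these inequalities gives
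$$\operatorname{out}(H_{j+1})\le(\eta/4+D\beta+o(1))dn=(\eta/2+o(1))dn.$$

By (7), $\operatorname{out}(V_{j+1})\ge(\eta-o(1))dn$. Thus $\operatorname{out}(G_{j+1})\ge(\eta/2-o(1))dn$, and Lemma 9(iii) yields $|G_{j+1}|\ge\eta n/3$. Finally, step $j$ is wide, so
$$\frac d\gamma\cdot\frac\eta3\,|H_j|-o(dn)\le e(H_j,G_{j+1})\le\beta dn+(1-\eta)dn\le2dn.$$
It follows that $|H_j|\le7\gamma n/\eta=\eta n/4$. □

Call a failure *ordinary* if it occurs although Lemma 9(iii), (iv) hold and the current candidates satisfy Lemma 10(i), (ii). These conditions are known when the request is treated. W.h.p., all failures are ordinary.

**Lemma 12.** *The cells containing a request with an ordinary failure form a rare set.*

*Proof.* Condition on everything exposed before a request is treated, and assume the conditions just listed. Let $G_j^\sigma$ be the sets of Lemma 11 for slot $\sigma$.

At most $\sum_rm_{P,r}=o(K)$ of the current candidates have been withdrawn. By Lemma 10(i), $\lambda^{1-o(1)}$ remaining candidates have their position in $\prod_\sigma G_0^\sigma$. Since $d/\ln d=L^{1-o(1)}$, Lemma 11 shows that each coordinate of such a position has unreserved paths to $\lambda^{1-1/g-o(1)}$ cells of $G^\sigma_{\ell'}$.

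Let $\mathcal R\subseteq\prod_\sigma G_{\ell'}^\sigma$ be the set of tuples reached from remaining candidates along unreserved paths. Counting pairs of a candidate and a tuple, and using Lemma 10(ii), we obtain
$$|\mathcal R|\ge\lambda^{1-o(1)}\cdot\lambda^{g-1-o(1)}/L^{2g+1}.$$
Hence $\delta:=|\mathcal R|/n^g\ge\lambda^{-o(1)}$.

Whenever a prefix of length $i<g$ has fewer than $\delta n/(2g)$ possible next coordinates, delete all tuples with this prefix. Each of the at most $n^i$ such prefixes causes fewer than $\delta n^{g-i}/(2g)$ deletions. Thus at most half of $\mathcal R$ is deleted. In the remaining set, every proper prefix, including the empty one, has at least $\delta n/(2g)$ possible next coordinates.

We now choose a tuple coordinate by coordinate. Given the first $\sigma-1$ coordinates, let $U\subseteq G_{\ell'}^\sigma$ be the set of possible next coordinates. We have $|U|\ge n\lambda^{-o(1)}$ and $(d/\ln d)^{\ell-\ell'}\ge\lambda^{\eta-o(1)}$. By Lemma 11, unreserved paths lead from $U$ to at least $\beta'n$ cells of $V_\ell$.

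Expose the exit arcs of stream $(P,\sigma)$ owned by the request. The number with a tail among these cells is Poisson with mean $\Omega(h^{1/4})$. If there is one, choose as the next coordinate a cell of $U$ with an unreserved path to its tail.

If all $g$ stages succeed, some remaining candidate reaches the chosen tuple, and Step 2(b) succeeds. The conditional failure probability is therefore at most $g\exp(-\Omega(h^{1/4}))=L^{-\omega(1)}$. Since a cell has $O(h^{3/4})$ kept requests, successive conditioning proves the claim. □

**Theorem 13.** *Let $y$ be unique and let the requests be admissible. Suppose that, for all $t\in[0,T]$,*
$$\sum_{P\in\mathcal P^*}\mathbb E\sup_{0\le u\le t}\Big[\varphi_P(N(u)-N(t))-Q_P(u,t]+\frac{\eta(t-u)}k\Big]\le\Gamma.\tag{10}$$
*Then Alg. 1 has expected busy time at most $(\zeta\lambda+\Gamma+o(k))T$.*

*Proof.* The busy time never exceeds the total duration of the real jobs, whose second moment is polynomial in $\lambda$. By the Cauchy–Schwarz inequality, we may disregard events of probability $\lambda^{-\omega(1)}$.

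Call a cell *defective* if it contains more than $2h$ job ends, more than $h^{3/4}$ requests for some pattern, or a request with an ordinary failure. The defective cells form a union of boundedly many rare sets. Let $X(u,t)$ count those meeting $[u-h,t]$.

Put $t_1:=\lambda^{3/2}$. All kept requests with deadline in $(t_1,T]$ are treated. By (9) and Lemma 9(ii), there is a constant $c$ such that, for $t_1\le u\le t\le T$,
$$\varphi_P(Z(u))+Q_P(u,t]-Q'_P(u,t]\le ch+cL\,X(u,t).$$

A rare set has at least $L$ cells meeting a given interval of length $2L^4$ with probability at most $(3L^4\varepsilon_\lambda)^L=\lambda^{-\omega(1)}$. Hence, w.h.p., $X(u,t)=O((t-u)/L^3)$ whenever $t-u\ge L^4$. For all $t_1\le u\le t\le T$, this gives
$$cL\,X(u,t)\le\frac{\eta(t-u)}{2k}+cL\,X(t-L^4,t).$$
The last term has expectation $o(1)$.

Now let $2t_1\le t\le T$. By Lemma 9(i), a term with $u<t_1$ in (4) exceeds the term with $u=t_1$ by at most $O(\lambda^{2/3})\le\eta(t-t_1)/(2k)$. Consequently, $S_P(t)-\varphi_P(N(t))$ is at most the supremum in (10) plus $O(h)+cL\,X(t-L^4,t)$.

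Sum over $P$ and take expectations. The suprema are nonnegative, $\sum_P\varphi_P(N(t))=y\cdot N(t)\ge0$ has mean $\zeta\lambda$, and $h=o(k)$. Thus each time $t\in[2t_1,T]$ contributes at most $\zeta\lambda+\Gamma+o(k)$. The times before $2t_1$ and after $T$ contribute $O(\lambda^{5/2})=o(T)$ in total. □

## 5. Proofs of the Main Results

### 5.1. The Unit-Size Case

It remains to choose the requests. We keep capacity through short drops of the workload and release it during long ones. This break-even principle is known from server provisioning with freely movable workload, see [10].

*Proof of Theorem 2.* Since $\lceil N/g\rceil<N/g+1$, we have $\Delta_{stat}=O(1)$. Theorem 7 with $b=g-1$ and $\mu_2=1/g^2$ gives the lower bound on $\Delta_{LP}$. By Remark 1, it suffices to prove the matching upper bound on $\Delta_{OPT}$.

Here $\mathcal P^*$ consists of one pattern, with $\varphi(N)=N/g$ and $x=1/g$. Fix $\eta$ so small that $\eta':=(2g+8)\sqrt\eta<1/2$, and define $w=\Theta(k^2)$ by
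$$\frac1{g\sqrt{\pi w}}=\frac{1-\eta'}{(g-1)k}.\tag{11}$$

*Step 1: The workload of the links.* Write $N=N'+N''$, where $N'$ counts the active links. Their starts and their ends are Poisson processes of the same rate $\nu=(1-2\eta)\sum_rq_r\in[1-3\eta,1]$. Every link lasts at least $2nh-h$. On any shorter interval, the two processes are therefore independent, and $N'$ moves as a simple random walk with upward and downward rates $\nu$.

For a link ending at time $s$, let $\tau$ be the time until $N'$ next returns to $N'(s-)$. Call this end *long* if $\tau>w$. Otherwise, call it *pending* during $[s,s+\tau)$. Let $\Lambda(u,t]$ count the long ends in $(u,t]$, and let $\Pi(t)$ count the ends pending at $t$. Then
$$N'(u)-N'(t)\le\Lambda(u,t]+\Pi(t).\tag{12}$$
Indeed, for every level $j$ with $N'(t)<j\le N'(u)$, the last step from $j$ to $j-1$ in $(u,t]$ is long or pending at $t$.

Let $(B_z)_{z\ge0}$ be the simple random walk started at zero, and let $\tau$ now denote its first passage time to $1$. Reflection and the local limit theorem give
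$$\mathbb P(\tau>z)=\mathbb P(B_z\in\{0,1\})\sim(\pi\nu z)^{-1/2}.$$
By the Mecke formula, long ends occur at rate $\nu\,\mathbb P(\tau>w)\le(1+o(1))/\sqrt{\pi w}$, and
$$\mathbb E\Pi(t)=\nu\int_0^w\mathbb P(z<\tau\le w)\,dz\le(1+o(1))\sqrt{w/\pi}.\tag{13}$$

*Step 2: The requests.* Put
$$F(t):=\frac{\Lambda(0,t]}g+\frac{2\sqrt\eta\,t}k,$$
and define the requests by $Q(0,t]=\lfloor F(t)\rfloor$ at every cell boundary $t\ge0$. They are determined by the links. By Lemma 9(ii), each cell has at most $L$ of them w.h.p.

Since $w\ge h$, the long ends within one cell belong to distinct levels. More than $h^{3/4}$ requests in a cell thus force $N'$ to vary by at least $h^{3/4}$ within it. These events have probability $\exp(-\Omega(\sqrt h))$ and are independent for cells meeting an interval of length $2L^4$. So the cells with more than $h^{3/4}$ requests form a rare set.

Divide an era into blocks of length $w$, the last one possibly shorter. The numbers of long ends in the even blocks are independent, and likewise in the odd blocks. W.h.p., each is at most $w^2$. Hoeffding's inequality for the truncated numbers shows that, w.h.p., their sum exceeds its mean by at most $\lambda^{2/3}$. By (11), the number of requests in the era is then at most
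$$\frac{1-10\sqrt\eta+o(1)}{(g-1)k}\,nh\le\frac{1-8\eta}{(g-1)k}\,nh\le\frac{(1-5\eta)nh}{g\ell_P}.$$
The last inequality uses $g\ell_P=(g-1+g\eta+o(1))k$. Hence the requests are admissible.

*Step 3: The cost.* Let $t'$ be the last cell boundary up to $t$. Then $Q(u,t]\ge F(t')-F(u)-1$ and $\mathbb E(F(t)-F(t'))=O(h/k)$. By (12), the supremum in (10) is at most
$$\frac{\Pi(t)}g+1+F(t)-F(t')+\sup_{u\le t}\Big[\frac{N''(u)-N''(t)}g-\frac{\sqrt\eta\,(t-u)}k\Big].$$
The jobs counted by $N''$ start and end according to Poisson processes of the same rate $1-\nu\le3\eta$. Applying Lemma 4 to both processes bounds the expectation of the last term by $6\sqrt\eta\,k$. With (11) and (13), Theorem 13 gives
$$\Delta_{OPT}\le\Big(\frac{g-1}{\pi g^2(1-\eta')}+6\sqrt\eta+o(1)\Big)k.$$
Letting first $\lambda\to\infty$ and then $\eta\to0$ completes the proof. □

### 5.2. General Job Sizes

For cases (a) and (b), we use Erlang's formula for general duration laws, see [14]. Consider a stationary loss system with Poisson arrivals, $s$ slots and offered load $\varrho$. The number of occupied slots has the law of $\mathrm{Poisson}(\varrho)$ conditioned to be at most $s$. The rejected load equals $\varrho$ minus the mean number of occupied slots, and also $\varrho$ times the probability that all slots are occupied.

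*Proof of Theorem 3.* (c) The lower bounds follow from Theorem 7 with $b=1$ and Remark 1.

For the upper bounds, put $\alpha:=\min_Px_P/(4k)$ and fix $\eta<\min\{1/20,\min_Px_P/8\}$. Define $Q_P(0,t]=\lfloor\alpha t\rfloor$ at the cell boundaries. These requests are admissible, and the supremum in (10) is at most
$$2+\sup_{u\le t}\big[\varphi_P(N(u)-N(t))-\alpha(t-u)/2\big].$$
Here $\varphi_P(N(u)-N(t))$ is a fixed linear combination of centered counts of starts and ends. Lemma 4 gives $\Gamma=O(1/\alpha)=O(k)$, and Theorem 13 applies.

For the static bound, note that $\varphi_P(N(t))\ge0$ for all $P$ w.h.p. Rounding these values up gives $BP(N(t))\le y\cdot N(t)+|\mathcal P^*|$. Hence $\Delta_{stat}=O(1)$.

(a) Let $y\ne y'$ be optimal. Both $BP(N(t))$ and the weighted number of busy servers in any fractional solution are at least
$$\max\{y\cdot N(t),\,y'\cdot N(t)\}=\tfrac12(y+y')\cdot N(t)+\tfrac12\,|(y-y')\cdot N(t)|,$$
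where $N(t)$ counts the real jobs. The integral of the first term has mean $\zeta\lambda T$. For $\lambda^2\le t\le T$, the second term has mean $\Omega(\sqrt\lambda)$ by the central limit theorem.

For the upper bound, which is known from [6] for exponential durations, take an optimal $x$ in (1). Keep $\lceil\lambda x_P\rceil$ servers with pattern $P$ open throughout $[0,T]$, and give every job that finds no slot of its type a server of its own. Type $a$ faces a loss system with $s\ge\varrho=\lambda p_a$, which we start in its stationary state using fictitious jobs. Its rejected load is $O(\sqrt\lambda)$ by Erlang's formula.

(b) Put $p'_a:=p_a-\varepsilon$ if $y_a=1$, and $p'_a:=p_a+\varepsilon$ if $y_a=0$. For a small constant $\varepsilon>0$, all $\varphi_P(p')$ are positive. Use the construction from (a) with $\lceil\lambda\varphi_P(p')\rceil$ permanent servers of each pattern $P\in\mathcal P^*$. There are $\lambda y\cdot p'+O(1)$ such servers, and they offer $\lambda p'_a+O(1)$ slots of type $a$.

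If $y_a=0$, then $s/\varrho$ is bounded away from one from above, and the rejected load is $o(1)$. If $y_a=1$, the probabilities of having $0,1,2,\dots$ empty slots decrease at least geometrically with ratio $s/\varrho$, which is bounded away from one from below. The mean number of empty slots is then $O(1)$, and the rejected load is $\lambda\varepsilon+O(1)$. Altogether, the expected busy time per unit of time is $\lambda y\cdot p+O(1)$. □

## 6. Conclusions

We determined the first two terms of the expected optimal busy time for random unit-size instances with fixed capacity and a long horizon. Under our regularity assumptions, the second term does not depend on the duration law. It is caused by the difficulty of making the jobs on a server end together. The static bound misses this effect, whereas the arcflow relaxation captures it with the correct constant. For finitely many sizes, the same order of growth occurs exactly when the dual solution of the fluid LP is unique and not integral.

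These results are asymptotic, and the second term grows very slowly. For $g=2$ and $\lambda=80$, the largest value used in [11], it is about $0.24$ and thus comparable to the terms we neglect. It should not be read as a numerical prediction for those benchmarks.

For general sizes, we have not determined the constant in Theorem 3(c), nor shown that it is the same for the arcflow relaxation and the optimum. In case (a), the distance between the optimum and the static bound also remains open.
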